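# The Schrödinger Bridge Flow in High Dimension Is a Lottery over IMF Iterates

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative Markovian Fitting (IMF) computes a Schrödinger Bridge by repeated bridge matching. The Schrödinger Bridge flow and its discretisation, α-IMF, replace each IMF step by a small move in the same direction, and serve as the theoretical model of online finetuning. We ask what these small moves do in high dimension, and find that they randomise over the IMF iterates instead of interpolating between them. The flow at time $s$ is asymptotically IMF run for a $\mathrm{Poisson}(s)$ number of steps, and α-IMF is IMF run for a binomial number of steps. We prove this for α-IMF on bounded product data under a non-crossing condition. For standard Gaussian marginals we also prove it for the flow, with a Wasserstein error bounded uniformly in the dimension, the time and the stepsize. This gives sharp convergence rates, which depend on the Wasserstein exponent, and a cutoff with a Gaussian profile. We also show that the Markov model reads its number of steps off the norm of its input. Starting from the independent coupling, the fraction $e^{-s}$ of inputs with the smallest norms is still translated at time $s$ as it was by the pretrained model.

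## 1 Introduction

The Schrödinger Bridge (SB) is the dynamic form of entropic optimal transport (Léonard, 2014). It can be computed by Iterative Markovian Fitting (IMF), which repeatedly fits a diffusion to a mixture of Brownian bridges and extracts a new coupling from it (Peluchetti, 2023; Shi et al., 2023). Each step requires training a model. De Bortoli et al. (2024) therefore proposed α-IMF, which replaces only a fraction $\alpha$ of the current coupling by the new one. Its limit as $\alpha\to0$ is the *Schrödinger Bridge flow*. They proved that α-IMF converges, identified it with a non-parametric gradient scheme, and derived from it an online algorithm, α-DSBM, for image translation.

This construction suggests a model whose outputs all improve a little at every step. We ask whether that picture survives in high dimension, where the method is used. For IMF, independent coordinates stay independent, so the dimension plays no role on product data. The α-IMF update takes a mixture, and a mixture of product measures is not a product. Even between standard Gaussians, the iterates leave the Gaussian family after one step. To our knowledge they have not been described in any high-dimensional example.

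In this paper, we show that the picture fails in a precise way. One point of a high-dimensional bridge reveals which component of the mixture produced it. The Markovian projection then acts on each component separately, and the nonlinear flow becomes linear. We call the result a *lottery*: draw a random integer, and run that many full IMF steps.

Section 3 proves this for α-IMF on product data. Section 4 treats the Gaussian benchmark of De Bortoli et al. (2024), where we control the flow for all times with a dimension-free error. We deduce matching upper and lower convergence rates and a cutoff. We then determine which input receives which number of steps, and show that drifts with bounded Lipschitz constants cannot follow the flow. All results concern the exact, non-parametric iteration.

**Notation.** We fix $\varepsilon>0$ and let $\mathbb Q$ be the law of $\sqrt\varepsilon B$, with $B$ a Brownian motion. For a coupling $\Pi$, the measure $\Pi\mathbb Q_{|0,1}$ is the mixture of bridges with endpoint law $\Pi$. Subscripts on path measures denote marginals or restrictions. We set $g_t=t(1-t)$ and $\sigma_t=\sqrt{\varepsilon g_t}$. The Wasserstein distance $W_p$ uses the unnormalised Euclidean norm, and $\Phi$ is the standard normal distribution function. The constant $K$ may change from line to line and never depends on $d$.

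## 2 Markovian fitting and the Schrödinger Bridge flow

**Schrödinger Bridge.** Let $\pi_0,\pi_1$ have finite second moments. The coupling $\Pi^\star$ minimises $\int\frac12|x_0-x_1|^2\,d\Pi+\varepsilon\,\mathrm{KL}(\Pi|\pi_0\otimes\pi_1)$ among their couplings. The SB is $\mathbb P^\star=\Pi^\star\mathbb Q_{|0,1}$.

**Markovian projection.** Let $\hat{\mathbb P}=\Pi\mathbb Q_{|0,1}$, with expectation $\hat{\mathbb E}$. At a fixed time,

$$X_t=(1-t)X_0+tX_1+\sigma_tZ,$$

with $Z$ standard Gaussian and independent of $(X_0,X_1)$. Set

$$\beta_t=\frac{X_1-X_t}{1-t},\qquad v_t(x)=\hat{\mathbb E}[\beta_t\mid X_t=x].$$

The Markovian projection $\mathbb P=\mathrm{proj}_{\mathcal M}(\hat{\mathbb P})$ is the solution of

$$dX_t=v_t(X_t)\,dt+\sqrt\varepsilon\,dB_t\tag{1}$$

that has the same time marginals as $\hat{\mathbb P}$; see Lemma B.1. One IMF step is the map $\mathsf T(\Pi)=\mathbb P_{0,1}$.

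**α-IMF and the flow.** We index α-IMF by the elapsed time $s\in\alpha\mathbb N$, and use $\alpha=0$ for the flow:

$$\hat\Pi^{s+\alpha}=(1-\alpha)\hat\Pi^s+\alpha\,\mathsf T(\hat\Pi^s)\quad(0<\alpha\le1),\qquad \partial_s\hat\Pi^s=\mathsf T(\hat\Pi^s)-\hat\Pi^s\quad(\alpha=0).\tag{2}$$

The *model* at time $s$ is $\mathbb P^s=\mathrm{proj}_{\mathcal M}(\hat\Pi^s\mathbb Q_{|0,1})$, and its coupling is $\Pi^s=\mathsf T(\hat\Pi^s)$. Thus $\mathbb P^0$ is the pretrained model. The ordinary IMF iterates are $\Gamma^k=\mathsf T^k(\hat\Pi^0)$.

**The lottery.** Let $N_s\sim\mathrm{Binomial}(s/\alpha,\alpha)$ if $\alpha>0$, and $N_s\sim\mathrm{Poisson}(s)$ if $\alpha=0$. If $\mathsf T$ were affine, (2) would give

$$\hat\Pi^s=\mathbb E[\Gamma^{N_s}],\qquad\Pi^s=\mathbb E[\Gamma^{N_s+1}].\tag{3}$$

However, the drift of a mixture is a posterior-weighted average of the drifts of its components, and the coupling depends nonlinearly on that drift. We will see that (3) nevertheless holds asymptotically.

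## 3 Product data

Let $\mu_0,\mu_1$ be compactly supported laws on $\mathbb R^m$, and let $\gamma^0$ be any coupling of them. We take $\pi_i=\mu_i^{\otimes d}$ and $\hat\Pi^0=(\gamma^0)^{\otimes d}$, with $m$ fixed and $d\to\infty$. Then $\Gamma^k=(\gamma^k)^{\otimes d}$, where $\gamma^k=\mathsf T^k(\gamma^0)$.

**Definition 3.1 (Lotteries and non-crossing).** Let $\gamma_0,\dots,\gamma_n$ be couplings of $\mu_0,\mu_1$, and let $w$ be a positive probability vector. A sequence $(\Pi_d)$ is a *lottery* over $(\gamma_k)$ with weights $w$ if it is a mixture $\Pi_d=\sum_kw_{k,d}\Pi_{k,d}$ with

$$w_{k,d}\to w_k,\qquad\mathrm{KL}(\Pi_{k,d}\,|\,\gamma_k^{\otimes d})=o(d).$$

The couplings are *non-crossing* if, whenever $\gamma_k\ne\gamma_l$, the measures $\gamma_k\mathbb Q_{|0,1}$ and $\gamma_l\mathbb Q_{|0,1}$ have different marginals at every $t\in(0,1)$.

Here are two sufficient conditions for non-crossing.

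- *Distinct couplings have distinct transport costs.* The second moment of $X_t$ determines $\mathbb E\langle X_0,X_1\rangle$, so it separates them. This always holds for two-point marginals on the line, that is, for data on a hypercube.
- *The supports are finite and in general position*, meaning that no segment between two atoms of $\mu_0$ is parallel to a segment between two atoms of $\mu_1$. Then $(1-t)x_0+tx_1$ determines $(x_0,x_1)$, and Gaussian convolution is injective. This condition is generic when $m\ge2$.

**Proposition 3.2 (The IMF step is asymptotically affine).** *Let $\Pi_d$ be couplings of $\mu_0^{\otimes d},\mu_1^{\otimes d}$ that form a lottery over non-crossing couplings $(\gamma_k)$. Then $\mathsf T(\Pi_d)$ is a lottery over $(\mathsf T(\gamma_k))$ with the same weights.*

All components have the same law at $t=0$, so the projected process does not know at first which one it follows. The proof shows that it commits to one within a vanishing time and never switches. Iterating gives our first main result.

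**Theorem 3.3 (α-IMF is a binomial lottery).** *Let $\alpha\in(0,1)$ and $s=n\alpha$, and assume that $\gamma^0,\dots,\gamma^n$ are non-crossing. Then $\hat\Pi^s$ is a lottery over $(\gamma^k)_{k\le n}$ and $\Pi^s$ is a lottery over $(\gamma^{k+1})_{k\le n}$. In both cases the weights are $\Pr(N_s=k)$.*

**Corollary 3.4 (What a single sample looks like).** *Under these assumptions, let $(X_0,X_1)\sim\Pi^s$. The empirical measure $\frac1d\sum_i\delta_{(X_0^i,X_1^i)}$ converges in law to the random measure $\gamma^{N_s+1}$. If $\mu_0,\mu_1$ are finitely supported and $\gamma^\star$ is their entropic coupling, then*

$$\tfrac1d\,\mathrm{KL}(\Pi^s|\Pi^\star)\longrightarrow\mathbb E\big[\mathrm{KL}(\gamma^{N_s+1}|\gamma^\star)\big].$$

So after $n$ steps, a fraction $(1-\alpha)^n$ of the model's samples has the statistics of the pretrained model, however fast IMF converges.

## 4 Gaussian data

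We now take $\pi_0=\pi_1=\mathcal N(0,\mathrm{Id}_d)$. For $c\in[-1,1]$, let $\mathsf G(c)$ be the law of $(X,cX+\sqrt{1-c^2}\,Z)$, with $X,Z$ independent standard Gaussians. We start from $\hat\Pi^0=\mathsf G(c_0)$. The independent coupling is $c_0=0$, and the experiment of De Bortoli et al. (2024, Section 6.1) uses $c_0=-1$.

Call a coupling *invariant* if it is preserved by $(x_0,x_1)\mapsto(Ox_0,Ox_1)$ for every orthogonal $O$. The α-IMF iterates are invariant. For $\alpha=0$, our statements hold for every invariant solution of (2), and Lemma B.3 shows that one exists.

IMF itself is explicit here (Peluchetti, 2023; Shi et al., 2023). We have $\Gamma^k=\mathsf G(c_k)$ with $c_{k+1}=F(c_k)$, where

$$\Sigma_t(c)=1+g_t(2c+\varepsilon-2),\qquad F(c)=\exp\Big(-\frac\varepsilon2\int_0^1\frac{dt}{\Sigma_t(c)}\Big).$$

With $\sinh\tau=\varepsilon/2$, the SB coupling is $\mathsf G(c^\star)$ and IMF converges with ratio $\lambda$, where

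$$c^\star=e^{-\tau},\qquad\lambda=F'(c^\star)=e^{-\tau}\,\frac{\tau\cosh\tau-\sinh\tau}{\sinh^2\tau}.\tag{4}$$

For the value $\varepsilon=1/4$ of that experiment, $c^\star\approx0.88$ and $\lambda\approx0.037$.

### 4.1 A dimension-free description of the flow

**Theorem 4.1 (The flow is a Poisson lottery).** *For every $p\ge1$ there is $K=K(\varepsilon,p)$ such that, for all $d$, all $c_0$, all $\alpha\in[0,1]$ and all times $s$,*

$$W_p\big(\hat\Pi^s,\mathbb E[\Gamma^{N_s}]\big)\le K,\qquad W_p\big(\Pi^s,\mathbb E[\Gamma^{N_s+1}]\big)\le K.$$

Distinct IMF iterates are at distance of order $\sqrt d$ from each other, so the relative error is $O(d^{-1/2})$. The proof rests on an approximate conservation law. For any coupling, the squared norm of the projected process follows one of the parabolas $t\mapsto d\,\Sigma_t(c)$, and the parameter $c$ stays constant along the path.

### 4.2 Rates and cutoff

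In this subsection $c_0\ne c^\star$.

**Corollary 4.2 (Sharp rates).** *For every $p\ge1$ there are $K,d_0$, depending only on $(\varepsilon,p,c_0)$, such that for $d\ge d_0$, all $\alpha\in[0,1]$ and all $s$,*

$$K^{-1}\sqrt d\,\|\lambda^{N_s}\|_{L^p}-K\ \le\ W_p(\Pi^s,\Pi^\star)\ \le\ K\sqrt d\,\|\lambda^{N_s}\|_{L^p}+K.$$

*The same bounds with $p=2$ hold for $\mathrm{KL}(\mathbb P^s|\mathbb P^\star)^{1/2}$. Here*

$$\|\lambda^{N_s}\|_{L^p}^p=e^{-(1-\lambda^p)s}\quad(\alpha=0),\qquad\|\lambda^{N_s}\|_{L^p}^p=(1-\alpha+\alpha\lambda^p)^{s/\alpha}\quad(\alpha>0).$$

For the flow these distances are governed by rare samples that have received few steps. A typical sample converges sooner. To measure this, let $\mathsf D_r(\Pi,\Pi')$ be the infimum of $\Pr(|Y-Y'|>r)$ over $Y\sim\Pi$ and $Y'\sim\Pi'$. The case $r=0$ is total variation.

**Corollary 4.3 (Cutoff).** *Fix $\alpha\in[0,1)$. Let $r_d\to\infty$ with $\log r_d=o(\sqrt{\log d})$, and set $k_d=\log d\,/\,(2\log(1/\lambda))$. If $(s_d-k_d)/\sqrt{(1-\alpha)k_d}\to x\in\mathbb R$, then*

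$$\mathsf D_{r_d}(\Pi^{s_d},\Pi^\star)\longrightarrow\Phi(-x).$$

It is instructive to compare with the same scheme when the regression is restricted to linear drifts. The fitted drift then depends only on the covariance of the data. The recursion becomes $c\leftarrow(1-\alpha)c+\alpha F(c)$, and its small-step limit $\dot c=F(c)-c$ converges as $e^{-(1-\lambda)s}$. The table gives the leading coefficient of $\log d$ in the time needed to reduce each error to order one (to $r_d$ in the first column).

| | Typical sample | $W_p$ | KL |
|---|---|---|---|
| IMF | $\frac1{2\log(1/\lambda)}$ | $\frac1{2\log(1/\lambda)}$ | $\frac1{2\log(1/\lambda)}$ |
| Flow with linear drifts | $\frac1{2(1-\lambda)}$ | $\frac1{2(1-\lambda)}$ | $\frac1{2(1-\lambda)}$ |
| SB flow | $\frac1{2\log(1/\lambda)}$ | $\frac p{2(1-\lambda^p)}$ | $\frac1{1-\lambda^2}$ |

For a typical sample, the exact flow is as fast as IMF. In KL, it is slower than the flow with linear drifts by the factor $2/(1+\lambda)$, although the SB drift is linear.

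### 4.3 Which inputs are finetuned

The Markov model has no label telling it which iterate to follow. It turns out to use a quantity that is almost constant over the data. Let $U\in(0,1)$ be the rank of $|X_0|$, that is, the $\chi_d$ distribution function evaluated at $|X_0|$. Set

$$C=\frac{\langle X_0,X_1\rangle}{|X_0||X_1|},\qquad q_s(u)=\min\{k:\Pr(N_s\le k)\ge u\}.$$

**Theorem 4.4 (The norm of the input selects the iterate).** *Fix $c_0<c^\star$, $\alpha\in[0,1)$ and $s$. Under $\Pi^s$, as $d\to\infty$,*

$$C-c_{1+q_s(U)}\longrightarrow0\quad\text{in probability}.$$

Hence the flow finetunes its inputs in decreasing order of norm. Those with $U<e^{-s}$ are translated with the pretrained correlation $c_1$, the next fraction $se^{-s}$ with $c_2$, and so on. All these norms equal $\sqrt d+O(1)$, so the model is very sensitive to its input. The next result makes this quantitative.

**Proposition 4.5 (Regular drifts cannot follow the flow).** *Fix $c_0\ne c^\star$, $\alpha\in[0,1)$ and $s>0$. There are $b,K>0$ with the following property. Let $\Pi^u$ be the endpoint law of $dX_t=u_t(X_t)dt+\sqrt\varepsilon\,dB_t$ with $X_0\sim\pi_0$. Assume that $\int_0^1|u_t(0)|dt$ and $L=\int_0^1\mathrm{Lip}(u_t)dt$ are finite. Then*

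$$W_2(\Pi^u,\Pi^s)\ge b\sqrt d-Ke^L.$$

Every IMF iterate, and the SB itself, has $L=O(1)$. An approximation of the flow to accuracy $o(\sqrt d)$ needs $L\ge\frac12\log d-O(1)$.

## 5 Related work

**Convergence of IMF.** De Bortoli et al. (2024) prove convergence of α-IMF without a rate, and discuss the role of $\alpha$ in a two-dimensional Euclidean analogue. Häggbom et al. (2026) use α-IMF for reflected diffusions. For $\alpha=1$, exponential rates are known for strongly or weakly log-concave marginals at large time horizons (Gentiloni Silveri et al., 2025), and on finite state spaces (Sokolov and Korotin, 2025). Kholkin et al. (2024) obtain rates for bidirectional IMF between Gaussians, with iterates that remain Gaussian. None of these works describes the mixtures created by $\alpha<1$.

**Projections of mixtures.** That a high-dimensional diffusion commits to one component of a mixture during a short window is the speciation phenomenon of Biroli et al. (2024); see also Biroli and Mézard (2026). Huang (2026) studies one Markovian projection of a mixture of Gaussian bridges with widely separated means, and identifies a boundary layer at $t=0$ in which the component is selected. In those works the mixture is in the data. Here the data can be unimodal, the algorithm creates the mixture, and the projection is iterated. Theorem 4.4 is related to the monotonicity of one-dimensional rectified flow (Liu et al., 2023). Proposition 4.5 uses the familiar conflict between Lipschitz generators and multimodality (Salmona et al., 2022).

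**Cutoff.** For a Markov chain, (3) is an identity, and its effect on cutoff is classical (Chen and Saloff-Coste, 2013). Caputo et al. (2024) prove cutoff for nonlinear recombination, which also has the form $\partial_s\mu=T(\mu)-\mu$. They stress that their continuous-time dynamics is not a randomisation of the discrete one. For the SB flow, high dimension restores this property.

## 6 Discussion

In the settings studied here, a small α-IMF step amounts to a full IMF step for a small fraction of the samples. This determines the rates of the flow. It also shows that a model with a regular drift, even one that converges to the SB, does not get there along the α-IMF path. A theory of the parametric algorithm in high dimension therefore cannot rely on its closeness to that path.

Our results have limits. On general product data we fix $\alpha>0$ and the number of steps, and we assume non-crossing. In the Gaussian case, the rates hold down to an additive constant. Corollary 4.3 gives a lower bound in total variation, but we have not proved a matching upper bound. We do not prove uniqueness of the flow, and we make no claim about how far natural images behave like product data.

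## A Appendix organisation

Appendix B collects properties of the Markovian projection and constructs the flow. Appendix C proves the results of Section 3, and Appendix D those of Section 4.

## B The Markovian projection and the flow

**Lemma B.1 (Basic properties).** *Let $\Pi$ be a coupling with finite second moments, and let $\rho_t=\hat{\mathbb P}_t$.*

*(a) Exactly one law on continuous paths solves (1) on $(0,1)$ and has marginals $\rho_t$. It is Markov and solves (1) on $[0,1]$.*

*(b) The projection commutes with time reversal, tensor products and orthogonal maps.*

*(c) $\mathsf T$ is weakly continuous on the couplings of $\pi_0,\pi_1$.*

*Proof.* (a) Under $\hat{\mathbb P}$, the path is an Itô process with drift $\beta_t=X_1-X_0-\sigma_tZ/(1-t)$, and $\|\beta_t\|_{L^2}$ is at most a constant times $(1-t)^{-1/2}$. By Brunick and Shreve (2013, Corollary 3.7), an Itô process with integrable coefficients has the same time marginals as a weak solution of the equation whose coefficients are their conditional expectations given the current state. This gives existence.

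The drift $v$ is a ratio of Gaussian convolutions, so it is locally Lipschitz on $(0,1)\times\mathbb R^d$. The law on $[\delta,1)$ is therefore Markov and determined by $\rho_\delta$. Let $\delta\to0$.

(b) On $[\delta,1-\delta]$ the drift has finite energy, so the reversed process has drift $-v_t+\varepsilon\nabla\log\rho_t$ (Föllmer, 1985). Since $\nabla\log\rho_t(X_t)=-\hat{\mathbb E}[Z|X_t]/\sigma_t$, this equals $\hat{\mathbb E}[(X_0-X_t)/t\,|X_t]$; see also Shi et al. (2023, Proposition 9). All three claims now follow from uniqueness.

(c) If couplings converge weakly, then so do their marginals $\rho_t$, and their drifts converge locally uniformly on $(0,1)\times\mathbb R^d$. The projections are tight because $\mathbb E\int_0^1|v_t|^{3/2}dt$ is bounded. Every limit point solves the limiting martingale problem on $(0,1)$, so it is identified by (a). ∎

**Lemma B.2 (Two halves).** *If the past and the future are independent given $X_{1/2}$ under both $\mathbb A$ and $\mathbb M$, then*

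$$\mathrm{KL}(\mathbb A|\mathbb M)\le\mathrm{KL}(\mathbb A_{[0,1/2]}|\mathbb M_{[0,1/2]})+\mathrm{KL}(\mathbb A_{[1/2,1]}|\mathbb M_{[1/2,1]}).$$

*Proof.* By the chain rule, the right-hand side equals $\mathrm{KL}(\mathbb A|\mathbb M)+\mathrm{KL}(\mathbb A_{1/2}|\mathbb M_{1/2})$. ∎

**Lemma B.3 (Existence).** *The flow has a solution, in integral form, from every coupling. If the initial coupling is invariant, there is an invariant solution.*

*Proof.* The piecewise linear interpolations of α-IMF take values in the weakly compact set of couplings, and are $1$-Lipschitz in total variation. By Arzelà–Ascoli they have a limit point as $\alpha\to0$. By Lemma B.1(c), it solves the integral equation. Invariance passes to the limit. ∎

For $\alpha=0$, let $\nu_s(dr)=e^{-(s-r)}dr$ on $[0,s]$. For $\alpha>0$ and $s=n\alpha$, let $\nu_s=\sum_{j<n}\alpha(1-\alpha)^{n-1-j}\delta_{j\alpha}$. Variation of constants in (2) and a decomposition of $N_s$ at its last jump give

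$$\hat\Pi^s=\Pr(N_s=0)\,\hat\Pi^0+\int\Pi^r\,\nu_s(dr),\qquad\mathrm{Law}(N_s)=\Pr(N_s=0)\,\delta_0+\int\mathrm{Law}(N_r+1)\,\nu_s(dr).\tag{5}$$

## C Proofs for product data

Let the supports of $\mu_0,\mu_1$ lie in the centred ball of radius $R$. Write $L(x)=\frac1d\sum_i\delta_{x^i}$, and let $\mathsf d$ be the bounded Lipschitz distance. Then $\mathsf d(L(x),L(x'))\le|x-x'|/\sqrt d$.

We use the following standard fact.

(∗) If $\mathrm{KL}(A_d|\rho^{\otimes d})=o(d)$, then $L\to\rho$ in probability under $A_d$.

Indeed, the event $E=\{\mathsf d(L,\rho)\ge\eta\}$ is exponentially unlikely under $\rho^{\otimes d}$ by Sanov's theorem, and $A_d(E)\le(\mathrm{KL}(A_d|\rho^{\otimes d})+\log2)/\log(1/\rho^{\otimes d}(E))$.

### C.1 Proof of Proposition 3.2

By convexity of KL we may merge equal couplings, so assume that the $\gamma_k$ are distinct. Let $\hat{\mathbb P}=\Pi_d\mathbb Q_{|0,1}$, and let $\kappa$ be the label of the component. Let $\mathbb P$ be the Markovian projection and $\rho_t^k=(\gamma_k\mathbb Q_{|0,1})_t$.

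Given $\kappa=k$, the path law has divergence $o(d)$ from $(\gamma_k\mathbb Q_{|0,1})^{\otimes d}$. Let $\hat\kappa_t$ be the first index minimising $\mathsf d(L(X_t),\rho_t^k)$. It is a function of $X_t$.

**Step 1: the label is visible.** Fix $t\in(0,1)$. By (∗), $\mathsf d(L(X_t),\rho_t^\kappa)\to0$ in probability. By non-crossing, $\hat{\mathbb P}(\hat\kappa_t\ne\kappa)\to0$. Since $\mathbb P_t=\hat{\mathbb P}_t$, it follows that under $\mathbb P$,

$$\mathsf d(L(X_t),\rho_t^{\hat\kappa_t})\to0\text{ in probability},\qquad\mathbb P(\hat\kappa_t=k)\to w_k.\tag{6}$$

**Step 2: the drift is that of the visible label.** Let $M_t=\hat{\mathbb E}[X_1|X_t]$, and let $M_t^k$ be the same function of $X_t$ computed under $(\gamma_k\mathbb Q_{|0,1})^{\otimes d}$. Under that measure, the law of $X_1$ given $X_t$ is a product.

For a law $A$ and a product law $A'$ on the product of the balls, Pinsker's inequality in each block and superadditivity of KL give

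$$|\mathrm{mean}(A)-\mathrm{mean}(A')|^2\le2R^2\,\mathrm{KL}(A|A').$$

Apply this conditionally on $(X_t,\kappa)$. The chain rule yields

$$\hat{\mathbb E}\,\big|\hat{\mathbb E}[X_1|X_t,\kappa]-M_t^\kappa\big|^2=o(d).$$

By Step 1 we can replace $M_t^\kappa$ by $M_t^{\hat\kappa_t}$ at a cost $o(d)$. Conditioning on $X_t$ then gives

$$\mathbb E\,|M_t-M_t^{\hat\kappa_t}|^2=o(d).\tag{7}$$

This involves only the law of $X_t$, so it holds under $\mathbb P$.

**Step 3: the label does not switch.** Fix $t\in(0,1/2]$. By continuity and non-crossing, the laws $\rho_u^k$ are at mutual distances at least some $\eta>0$, for all $u\in[t,1/2]$.

On $[0,1/2]$ we have $|v_u(x)|\le2(R\sqrt d+|x|)$. By the law of large numbers for the blocks of $B$ and Grönwall's lemma, $\sup_{u\le1/2}|v_u(X_u)|\le K\sqrt d$ with probability tending to one. Hence, for fixed $u<u'\le1/2$, with probability tending to one,

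$$\mathsf d(L(X_u),L(X_{u'}))\le K\sqrt{u'-u}.$$

Choose a grid of $[t,1/2]$, independent of $d$, so fine that for consecutive points both this bound and all the distances $\mathsf d(\rho_u^k,\rho_{u'}^k)$ are below $\eta/4$. By (6), the labels at consecutive points agree with probability tending to one. Thus

$$\mathbb P(\hat\kappa_t\ne\hat\kappa_{1/2})\to0.\tag{8}$$

**Step 4: entropy.** Let $E_k=\{\hat\kappa_{1/2}=k\}$ and $\mathbb M^k=\mathrm{proj}_{\mathcal M}(\gamma_k\mathbb Q_{|0,1})^{\otimes d}$. The measures $\mathbb P$ and $\mathbb M^k$ have the same initial law. On $[0,1/2]$ their drifts are bounded perturbations of $-x/(1-t)$. They differ by $\Delta_t=(M_t-M_t^k)/(1-t)$, and $|\Delta_t|\le4R\sqrt d$. Girsanov's theorem gives

$$\mathrm{KL}\big(\mathbb P(\cdot|E_k)_{[0,1/2]}\,\big|\,\mathbb M^k_{[0,1/2]}\big)=\log\frac1{\mathbb P(E_k)}+\mathbb E\Big[\frac1{\sqrt\varepsilon}\int_0^{1/2}\langle\Delta_t,dB_t\rangle+\frac1{2\varepsilon}\int_0^{1/2}|\Delta_t|^2dt\ \Big|\ E_k\Big].$$

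We have $\mathbb P(E_k)\to w_k>0$, and the stochastic integral has $L^2$ norm $O(\sqrt d)$. By (7) and (8), $\mathbb E[|\Delta_t|^2\mathbf 1_{E_k}]=o(d)$ for each $t\in(0,1/2]$. By dominated convergence the divergence is $o(d)$.

By time reversal, the same holds on $[1/2,1]$ with the same events $E_k$. These events depend only on $X_{1/2}$, so Lemma B.2 gives $\mathrm{KL}(\mathbb P(\cdot|E_k)|\mathbb M^k)=o(d)$. Taking endpoint marginals in $\mathbb P=\sum_k\mathbb P(E_k)\,\mathbb P(\cdot|E_k)$ completes the proof. ∎

### C.2 Proofs of Theorem 3.3 and Corollary 3.4

We prove the theorem by induction. The claim for $\hat\Pi^0$ is trivial. Proposition 3.2 takes the claim for $\hat\Pi^s$ to the claim for $\Pi^s$. Convexity of KL and Pascal's rule then give the claim for $\hat\Pi^{s+\alpha}=(1-\alpha)\hat\Pi^s+\alpha\Pi^s$.

The first part of the corollary follows from (∗). For the second, write $\Pi^s=\sum_kw_{k,d}\Pi_{k,d}$. Then $\mathrm{KL}(\Pi^s|\Pi^\star)$ differs from $\sum_kw_{k,d}\mathrm{KL}(\Pi_{k,d}|\Pi^\star)$ by at most $\log(n+1)$. Moreover,

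$$\mathrm{KL}(\Pi_{k,d}|\Pi^\star)=o(d)+\mathbb E_{\Pi_{k,d}}\sum_{i=1}^d\log\frac{d\gamma^{k+1}}{d\gamma^\star}(X_0^i,X_1^i).$$

The logarithm is bounded on the finite support of $\gamma^{k+1}$. We conclude by (∗). ∎

## D Proofs for Gaussian data

Write $R_t=|X_t|$ and $S_t=R_t^2/d$. For a random variable, $Y=O(a)$ means that for each $p$ there are $K,d_0$, depending only on $(\varepsilon,p)$, such that $\|Y\|_{L^p}\le Ka$ for $d\ge d_0$. Note that $\Sigma_t(c)\ge\Sigma_{\min}:=\min(1,\varepsilon/4)$.

### D.1 The scalar map

For the coupling $\mathsf G(c)$, Gaussian conditioning gives

$$v_t(x)=\frac{\dot\Sigma_t(c)-\varepsilon}{2\Sigma_t(c)}\,x.\tag{9}$$

Solving this linear equation shows that $\mathsf T(\mathsf G(c))=\mathsf G(F(c))$.

**Lemma D.1.** *The map $F$ is smooth on $[-1,1]$, with values in $(0,1)$ and $F'>0$. On $[0,1]$ we have $F'\le1/e$. Its unique fixed point is $c^\star$, and (4) holds. If $c_0\ne c^\star$, then $(c_k)$ is strictly monotone and $|c_k-c^\star|\asymp\lambda^k$.*

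*Proof.* We have $F'=F\cdot\frac\varepsilon2\int_0^12g_t\Sigma_t^{-2}dt>0$. For $c\ge0$ we have $\Sigma_t(c)\ge2g_t$, so $F'\le F\log(1/F)\le1/e$. Hence $F$ has a unique fixed point.

When $c+\varepsilon/2=\cosh y$, the substitution $u=t/(1-t)$ gives

$$\int_0^1\frac{dt}{\Sigma_t(c)}=\int_0^\infty\frac{du}{1+2u\cosh y+u^2}=\frac y{\sinh y}.$$

Evaluating and differentiating at $y=\tau$ gives (4). Since $c^\star/(1-c^{\star2})=1/\varepsilon$, the density of $\mathsf G(c^\star)$ has the form $f_0(x_0)f_1(x_1)e^{\langle x_0,x_1\rangle/\varepsilon}$, so this coupling is $\Pi^\star$.

Finally, the sequence is strictly monotone because $F$ is increasing. The ratios $(c_{k+1}-c^\star)/(c_k-c^\star)$ are positive and equal $\lambda+O(e^{-k})$, which gives the rate. ∎

### D.2 One step from an arbitrary invariant coupling

Let $\Theta$ be the point of $[-1,1]$ nearest to $\tilde\Theta=2S_{1/2}-1-\varepsilon/2$. Thus $\Sigma_{1/2}(\tilde\Theta)=S_{1/2}$. The variable $\Theta$ has the same law under $\hat{\mathbb P}$ and under $\mathbb P=\mathrm{proj}_{\mathcal M}(\hat{\mathbb P})$.

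**Lemma D.2 (One step).** *Uniformly over invariant couplings and $t\in[0,1]$:*

1. *under $\hat{\mathbb P}$, $S_t=\Sigma_t(C)+O(d^{-1/2})$ and $C=\Theta+O(d^{-1/2})$;*
2. *under both measures, $1/S_t=O(1)$;*
3. *under $\mathbb P$, $S_t=\Sigma_t(\Theta)+O(d^{-1/2})$;*
4. *under $\mathbb P$, $C=F(\Theta)+O(d^{-1/2})$.*

*Proof.* (1) Whatever the coupling, $S_0$, $S_1$ and $|Z|^2/d$ are all $1+O(d^{-1/2})$. Also $\langle Z,X_i\rangle/d=O(d^{-1/2})$ and $\langle X_0,X_1\rangle/d=C+O(d^{-1/2})$. Expanding $|X_t|^2$ gives the first claim. At $t=1/2$ it gives $\tilde\Theta=C+O(d^{-1/2})$, and hence the second. In particular $\tilde\Theta=\Theta+O(d^{-1/2})$ under both measures. The same expansion gives

$$\tfrac2d\langle X_t,\beta_t\rangle+\varepsilon=\dot\Sigma_t(C)+O\big(d^{-1/2}(1-t)^{-1/2}\big).\tag{10}$$

(2) By symmetry let $t\le1/2$. We bound the probability that $|X_t|\le u^2\sqrt d$, for $u\in(0,1)$, using the Chernoff bound $\Pr(|Z|\le a\sqrt d)\le(\sqrt e\,a)^d$.

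If $t\ge u^2$, Anderson's inequality bounds this probability by $\Pr(\sigma_t|Z|\le u^2\sqrt d)\le(Ku)^d$.

If $t<u^2$, the event implies $|X_0|\le2(u^2\sqrt d+u^2|X_1|+u\sqrt\varepsilon|Z|)$. So either $|X_0|\le K\sqrt{ud}$, or one of $|X_1|,|Z|$ exceeds $\sqrt{d/u}$.

In both cases, the probability is at most $K_qu^{q/2}$ for every $q$ and all $d\ge q$. This bounds each negative moment for large $d$.

(3) We have $\dot\Sigma_t=(\dot g_t/g_t)(\Sigma_t-1)$. Use (1) to eliminate $C$ from (10), and condition on $X_t$. This gives

$$\tfrac2d\langle X_t,v_t(X_t)\rangle+\varepsilon=\frac{\dot g_t}{g_t}(S_t-1)+e_t,\qquad e_t=O\big(d^{-1/2}/g_t\big).$$

This is a statement about the law of $X_t$, so it holds under $\mathbb P$. By Itô's formula,

$$\mathrm d\Big(\frac{S_t-1}{g_t}\Big)=\frac{e_t}{g_t}\,\mathrm dt+\frac{2\sqrt\varepsilon}{d\,g_t}\langle X_t,\mathrm dB_t\rangle.$$

Integrate between $t$ and $1/2$, where $|\int_t^{1/2}g_u^{-2}du|\le K/g_t$. By the Minkowski and Burkholder inequalities, both terms contribute $O(d^{-1/2}/g_t)$. Hence

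$$S_t=1+4g_t(S_{1/2}-1)+O(d^{-1/2})=\Sigma_t(\tilde\Theta)+O(d^{-1/2}).$$

(4) Let $d\ge2$. By invariance, $v_t(x)$ is parallel to $x$. The path avoids the origin: on each $[\delta,1-\delta]$ its law is absolutely continuous with respect to that of a scaled Brownian motion, and its endpoints are Gaussian.

Let $C_t$ be the cosine of the angle between $X_0$ and $X_t$. The radial drift does not affect it, and Itô's formula gives

$$\mathrm dC_t=-\frac{\varepsilon(1-1/d)}{2S_t}\,C_t\,\mathrm dt+\mathrm dM_t,\qquad\mathrm d\langle M\rangle_t\le\frac{\varepsilon}{d\,S_t}\,\mathrm dt,$$

with $M$ a local martingale. By (2), (3) and $|C_t|\le1$,

$$C_t=1-\int_0^t\frac{\varepsilon}{2\Sigma_u(\Theta)}\,C_u\,du+\mathcal E_t,\qquad\sup_t|\mathcal E_t|=O(d^{-1/2}).$$

Grönwall's lemma, applied path by path, gives $C_1=F(\Theta)+O(d^{-1/2})$. ∎

### D.3 Proof of Theorem 4.1

For $d<d_0$ the claim is trivial, since all the measures have Gaussian marginals. Let $d\ge d_0$. Let $\hat m_s$ and $m_s$ be the laws of $C$ under $\hat\Pi^s$ and $\Pi^s$. By Lemma D.2(1) and (4),

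$$W_p(m_s,F_\#\hat m_s)\le Kd^{-1/2}.$$

Equip $[-1,1]$ with the equivalent metric $|c-c'|+2|F(c)-F(c')|$. By Lemma D.1, $F$ is a contraction for it, with ratio $\theta=\frac12+\frac1e<1$. Using this metric, let

$$D=\sup_sW_p\big(\hat m_s,\mathrm{Law}(c_{N_s})\big)<\infty.$$

Then $W_p(m_r,\mathrm{Law}(c_{N_r+1}))\le\theta D+Kd^{-1/2}$ for every $r$. Also $W_p(\hat m_0,\delta_{c_0})\le Kd^{-1/2}$. By (5) and the joint convexity of $W_p^p$, we get $D\le\theta D+Kd^{-1/2}$. Returning to the usual metric, for all $s$,

$$W_p\big(\hat m_s,\mathrm{Law}(c_{N_s})\big)+W_p\big(m_s,\mathrm{Law}(c_{N_s+1})\big)\le Kd^{-1/2}.\tag{11}$$

It remains to pass from cosines to vectors. An invariant coupling is the law of

$$\big(R_0e_1,\ R_1(Ce_1+\sqrt{1-C^2}\,e_2)\big),$$

where $(e_1,e_2)$ is a uniform orthonormal pair independent of $(R_0,R_1,C)$. Compare it with the point that has the same frame, radii $\sqrt d$ and cosine $c'$. Their distance is at most

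$$|R_0-\sqrt d|+|R_1-\sqrt d|+\sqrt d\,|\arccos C-\arccos c'|.$$

The first two terms are $O(1)$. The third is at most $K\sqrt d\,|C-c'|$ when $c'$ lies in $F([-1,1])$, a compact subset of $(0,1)$.

Take $c'=c_{N_s+1}$. By (11), both $\Pi^s$ and $\mathbb E[\Gamma^{N_s+1}]$ are within $K$ of the same law. This proves the second bound of the theorem. The first follows from it by (5) and convexity. ∎

### D.4 Proofs of Corollaries 4.2 and 4.3

Constants may now depend on $c_0$. Let $N=N_s$, $h(x_0,x_1)=|x_1-x_0|$ and $h^\star=\sqrt{2(1-c^\star)d}$. The function $h$ is $\sqrt2$-Lipschitz. Under $\mathsf G(c)$,

$$h=\sqrt{2(1-c)d}+O(1).\tag{12}$$

Couple $\Gamma^{k+1}$ and $\Pi^\star$ by using the same $(X,Z)$ in the definition of $\mathsf G$. By Lemma D.1, their distance is at most $K\lambda^k(|X|+|Z|)$.

Combining this with Theorem 4.1, for each $p$ we can construct $Y\sim\Pi^s$, $Y^\star\sim\Pi^\star$ and $N$ such that

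$$|Y-Y^\star|\le K\lambda^N(|X|+|Z|)+\xi,\qquad|h(Y)-h^\star|\ge K^{-1}\sqrt d\,\lambda^N-\xi.\tag{13}$$

Here $\|\xi\|_{L^p}\le K$, and $(X,Z)$ is independent of $N$.

**Wasserstein bounds.** The first inequality in (13) gives the upper bound. The second gives the lower bound, because $h$ is Lipschitz and $h=h^\star+O(1)$ under $\Pi^\star$.

**KL bounds.** The covariance of $\Pi^\star$ is at most $2\,\mathrm{Id}$. Talagrand's inequality (Talagrand, 1996) therefore gives $W_2^2(\Pi^s,\Pi^\star)\le4\,\mathrm{KL}(\mathbb P^s|\mathbb P^\star)$, which proves the lower bound.

For the upper bound, let $v^\star$ be the drift (9) at $c^\star$, and work under $\hat\Pi^s\mathbb Q_{|0,1}$ with $t\le1/2$. By (10) and Lemma D.2(1), the quantity $\langle X_t,\beta_t-v_t^\star(X_t)\rangle/d$ equals, up to $O(d^{-1/2})$, an affine function of $C$ that has bounded slope and vanishes at $c^\star$. Since $v_t-v_t^\star$ is radial, Jensen's inequality and Lemma D.2(2) give

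$$\hat{\mathbb E}|v_t-v_t^\star|^2(X_t)\le K+Kd\,\hat{\mathbb E}\big[|C-c^\star|^2/S_t\big].$$

The event $\{S_t<\Sigma_{\min}/2\}$ has probability at most $Kd^{-2}$, so by Cauchy–Schwarz it contributes at most $K/d$ to the last expectation. By (11), the right-hand side is then at most $K+Kd\,\mathbb E\lambda^{2N}$.

Girsanov's theorem gives the same bound for the divergence on $[0,1/2]$. Time reversal and Lemma B.2 finish the proof of Corollary 4.2.

**Cutoff.** Take $p=1$ in (13). We have $\sqrt d\,\lambda^N\le1$ when $N\ge k_d$, so Markov's inequality gives

$$\mathsf D_{r_d}(\Pi^{s_d},\Pi^\star)\le\Pr(N<k_d)+K/r_d.$$

If $N\le k_d-2\log r_d/\log(1/\lambda)$, then $\sqrt d\,\lambda^N\ge r_d^2$. On this event, $|h(Y)-h^\star|>3r_d$ except with probability $o(1)$. Under $\Pi^\star$, on the other hand, $|h-h^\star|\le r_d$ with probability $1-o(1)$. Hence

$$\mathsf D_{r_d}(\Pi^{s_d},\Pi^\star)\ge\Pr\Big(N\le k_d-\frac{2\log r_d}{\log(1/\lambda)}\Big)-o(1).$$

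The variable $N$ has mean $s_d$ and variance $(1-\alpha)s_d$. By the central limit theorem, both bounds tend to $\Phi(-x)$. ∎

### D.5 Proof of Theorem 4.4

Let $\hat{\mathbb P}=\hat\Pi^s\mathbb Q_{|0,1}$ and $\mathbb P=\mathbb P^s$. Constants may depend on $s$. Let $p_t$ and $G_t$ be the density and the distribution function of $R_t$, which are the same under both measures. Set $U_t=G_t(R_t)$, so that $U_0=U$. We show that this rank hardly moves while the component is being selected. Throughout, $t\le1/2$ and $d$ is large.

**Step 1: an equation for the rank.** Under $\mathbb P$, the radius solves $dR_t=\mathsf b_t(R_t)dt+\sqrt\varepsilon\,dW_t$ for some drift $\mathsf b$ and a scalar Brownian motion $W$. The Fokker–Planck equation reads $\partial_tG_t=-\mathsf b_tp_t+\frac\varepsilon2p_t'$. The drift $\mathsf b$ therefore cancels in Itô's formula:

$$dU_t=\varepsilon\,p_t'(R_t)\,dt+\sqrt\varepsilon\,p_t(R_t)\,dW_t,\qquad t>0.\tag{14}$$

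**Step 2: Fisher information.** The law of $X_t$ is radial, with score $-\hat{\mathbb E}[Z|X_t]/\sigma_t$. Hence

$$\frac{p_t'}{p_t}(R_t)=\hat{\mathbb E}\Big[\frac{d-1-\langle Z,X_t\rangle/\sigma_t}{R_t}\,\Big|\,X_t\Big].$$

The numerator is $O(\sqrt{d/t})$, and $1/R_t=O(d^{-1/2})$ by Lemma D.2(2). Thus

$$\mathcal I_t:=\int p_t'^2/p_t\le K/t.$$

**Step 3: the radius does not concentrate.** By (11) and the monotone coupling on the line, we can define $N\sim N_s$ jointly with the endpoints under $\hat{\mathbb P}$ so that $C=c_N+O(d^{-1/2})$. In the expansion of $S_t$, every term except $(1-t)^2S_0$ carries a factor $t$ or $\sqrt t$. Therefore $S_t=S_0\Sigma_t(c_N)+O(\sqrt{t/d})$, and so

$$R_t=\sqrt{\Sigma_t(c_N)}\,R_0+O(\sqrt t).$$

The $\chi_d$ density of $R_0$ is bounded uniformly in $d$. Let $J$ be an interval of length $\sqrt t$. We separate the event $N>j$ and the event that the error term exceeds $t^{1/4}$, and take a union bound over the remaining values of $N$. This gives

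$$\int_Jp_t\le\frac sj+K\sqrt t+K(j+1)t^{1/4}\le Kt^{1/8}\qquad\text{for }j=\lceil t^{-1/8}\rceil.$$

On $J$ we have $p_t\le t^{-1/2}\int_Jp_t+(\mathcal I_t\int_Jp_t)^{1/2}$. Hence $\sup p_t\le Kt^{-7/16}$.

**Step 4: the rank is almost constant at small times.** We have $\mathbb E|p_t'(R_t)|\le\sqrt{\mathcal I_t}\,\sup p_t\le Kt^{-15/16}$ and $\mathbb E\,p_t(R_t)^2\le Kt^{-7/8}$. Also $U_t\to U_0$ almost surely as $t\to0$, because $G_t\to G_0$ uniformly. Integrating (14) gives, uniformly in $d$,

$$\mathbb E|U_\delta-U_0|\le K\delta^{1/16}.\tag{15}$$

**Step 5: conclusion.** Fix $\delta\in(0,1/2)$ and let $d\to\infty$. The law of $S_\delta$ converges to that of $\Sigma_\delta(c_{N_s})$. Both $k\mapsto c_k$ and $\Sigma_\delta$ are increasing, so the quantile function of $S_\delta$ converges almost everywhere to $u\mapsto\Sigma_\delta(c_{q_s(u)})$.

Now $S_\delta$ is that quantile function evaluated at the uniform variable $U_\delta$. By Lemma D.2(3), $\Theta-c_{q_s(U_\delta)}\to0$ in probability. By Lemma D.2(4), $C-c_{1+q_s(U_\delta)}\to0$ in probability.

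The function $q_s$ is locally constant almost everywhere. So by (15), $\mathbb P(q_s(U_\delta)\ne q_s(U_0))\to0$ as $\delta\to0$, uniformly in $d$. Letting $\delta\to0$ completes the proof. ∎

### D.6 Proof of Proposition 4.5

By Grönwall's lemma, $h(X_0,X_1)$ is a $Ke^L$-Lipschitz function of $(X_0,B)$, for the Euclidean and Cameron–Martin norms. The Gaussian Poincaré inequality bounds its standard deviation under $\Pi^u$ by $Ke^L$.

By (12) and Theorem 4.1, the standard deviation of $h$ under $\Pi^s$ is at least $b'\sqrt d-K$, where

$$b'^2=\mathrm{Var}\sqrt{2(1-c_{N_s+1})}.$$

This is positive because $N_s$ is not constant and the $c_k$ are distinct. Since $h$ is $\sqrt2$-Lipschitz, the two standard deviations differ by at most $\sqrt2\,W_2(\Pi^u,\Pi^s)$. ∎
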